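# Precise Threshold for Polynomial-Time Recovery of Randomly Attenuated Sparse Signals under Matrix Uncertainties

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a block of $T$ sparse vectors in $\mathbb R^n$, measured through one iid Gaussian $m\times n$ matrix in noise of variance $\sigma^2$. The receiver has a noisy copy of the matrix, or no copy at all. The signal entries are iid, sub-Gaussian and non-zero with probability $\kappa$, and the dimensions grow with $m/n\to\delta<1$ and $T/n\to\rho>1$. We assume that each entry can be multiplied, before it is measured, by a known gain whose magnitude lies between two positive constants. For suitable random gains, we prove that a polynomial-time sequence of LASSO-type programs has limiting mean squared error $O(\sigma^2)$ whenever $\kappa<\delta(1-1/\rho)$. The copy of the matrix is needed only to fix $n$ signs. If the inequality is reversed, the copy is imperfect and the amplitudes have finite differential entropy, then no such gains and no decoder achieve this. The main tool is a restricted isometry theorem for matrices with a small constant fraction of non-zero entries in each row and column.

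## 1. Introduction

A sparse vector $x_0$ observed as $y=Hx_0+z$ is usually estimated by the LASSO, which requires the matrix $H$. Alrashdi et al. [1] computed the limiting error of the LASSO when $H$ is Gaussian and the receiver only has $A=\gamma H+\epsilon\Omega$. In this model $H=\gamma A+\epsilon W$ with $W$ independent of $A$. The uncertainty therefore acts as extra noise, which does not vanish with $z$. The same effect appears in the errors-in-variables bounds of [2].

In the fading channels that motivate [1], one matrix carries many signals. It is then natural to ask when the effect of the uncertainty can be removed, and whether this can be done efficiently. A block of $T$ signals gives $mT$ equations in $mn+\kappa nT$ unknowns, which suggests the *counting bound*
$$\kappa<\delta(1-1/\rho). \tag{1}$$
Krzakala, Mézard and Zdeborová [3] predicted by the replica method that (1) is sufficient. They also predicted that efficient algorithms fail in a part of this region that grows with $\epsilon$. Their calculation was later argued to be inexact [4].

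For a known matrix the threshold is $\kappa<\delta$ [5], and it is reached in polynomial time if the matrix can be spatially coupled [6]. For an unknown matrix the problem is dictionary learning. The method of [7] needs a square matrix and sparsity $O(\sqrt n)$. The methods of [8, 9] allow linear sparsity, but their guarantees need a superlinear number of signals. Near-optimal self-calibration results such as [10] concern unknown diagonal factors.

In this work we reach the counting bound in polynomial time for every $\epsilon$, including a completely unknown matrix. The matrix remains iid Gaussian, and no pilot signals are sent. The one design freedom we use is a known random attenuation of the signal entries, with a range that does not grow with $n$. In a MIMO uplink, this means that each user follows a pseudo-random schedule of powers and signs. To our knowledge, no efficient method was known to recover linearly sparse signals from $O(n)$ outputs of an unknown compressive matrix, with or without such gains.

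Several ingredients have precedents. Unequal powers help sequential detection when the matrix is known [11]. Varying powers allow blind source separation [12], and $\ell_1$ minimization off an estimated support appears in [13]. Earlier isometry results for products of matrices include [14, 15]. Our Proposition 1 is a Euclidean analogue of the two-sided robustness of tensor codes [16].

## 2. Problem Setup

The unknown block $X_0\in\mathbb R^{n\times T}$ is observed as
$$Y=H(G\circ X_0)+Z,$$
where $G$ is the matrix of gains and $\circ$ is the entrywise product.

### 2.1 Performance Metrics

**Mean squared error.** We set $\mathrm{MSE}=\frac1{nT}\|\hat X-X_0\|^2$. Its minimum over sign changes of the rows of $\hat X$ is denoted by $\mathrm{MSE}_\pm$.

**Support recovery.** As in [1], an entry is declared active if $|\hat X_{ij}|\ge\xi$. The fractions of correct decisions on and off the support are $\Phi_{\xi,\rm on}$ and $\Phi_{\xi,\rm off}$.

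### 2.2 Working Assumptions

The entries of $X_0$ are iid. Each is zero with probability $1-\kappa\in(0,1)$, and is otherwise drawn from a sub-Gaussian law $p$ with second moment one and no atom at zero.

The matrices $H,\Omega\in\mathbb R^{m\times n}$ have iid $\mathcal N(0,1/n)$ entries, and $Z$ has iid $\mathcal N(0,\sigma^2)$ entries. The matrices $X_0,G,H,\Omega,Z$ are independent. The decoder knows $Y$, $G$, the model parameters and $A=\gamma H+\epsilon\Omega$, where $\epsilon\in[0,1]$ and $\gamma=\sqrt{1-\epsilon^2}$. We let $m/n\to\delta\in(0,1)$ and $T/n\to\rho\in(1,\infty)$.

For an integer $L$ and $b\in(0,1)$, the *$(L,b)$-gains* are $G_{ij}=\pm b^{\ell_{ij}-1}$. The signs and the *levels* $\ell_{ij}\in\{1,\dots,L\}$ are independent and uniform.

### 2.3 Notation

The Euclidean and Frobenius norms are $\|\cdot\|$, and the operator norm is $\|\cdot\|_{\rm op}$. A matrix $E$ has rows $E^i$, columns $E_j$ and pseudo-inverse $E^+$. For $U\in\mathbb R^{n\times T}$, let $Q_U$ be the orthogonal projection onto $\ker U$, and put
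$$s_U(E)=\Big(\frac{\langle E^i,U^i\rangle}{\|U^i\|}\Big)_{i\le n},\qquad \Psi_U^i(x)=\Big(xQ_U,\ \frac{\langle x,U^i\rangle}{\|U^i\|}\Big).$$
The constants $C,c>0$ depend only on $\kappa,\delta,\rho,p$, while $C_L$ may also depend on $L$. "W.h.p." means with probability tending to one.

## 3. Main Results

**Theorem 1 (Recovery up to the counting bound).** *Suppose that the working assumptions and (1) hold. There are $L,b,K$, depending only on $\kappa,\delta,\rho,p$, with the following property. Use the $(L,b)$-gains, and fix $\sigma\ge0$ and $\epsilon\in[0,1]$. The decoder of Section 4, limited to $t$ rounds, runs in time polynomial in $n$ and $t$. W.h.p. it satisfies the following for all $t$.*

*(a) Without using $A$, it finds $\check X$ with*
$$\tfrac1{nT}\|\check X-\Lambda X_0\|^2\le K(\sigma^2+4^{-t}).$$
*Here $\Lambda$ is diagonal, does not depend on $t$, and has $\frac12\le|\Lambda_{ii}|\le2$.*

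*(b) Its rescaled output $\hat X$ has*
$$\mathrm{MSE}_\pm\le K\Big(\sigma^2+4^{-t}+\frac{\log n}n\Big).$$
*If $\epsilon<1$, the same bound holds for $\mathrm{MSE}$.*

For $\sigma=0$, part (a) gives geometric convergence to the exact signals at finite $n$, up to the scale of each row. The next theorem shows that (1) cannot be improved.

**Theorem 2 (Converse).** *Under the working assumptions, let $\epsilon>0$ and let $p$ have finite differential entropy. Let the gains satisfy $g\le|G_{ij}|\le1$ for a fixed $g>0$. There is $c'>0$ such that, for every $\sigma\in(0,1)$ and every decoder,*
$$\liminf_{n\to\infty}\mathbb E\,\mathrm{MSE}_\pm\ \ge\ c'\,\sigma^{2\delta(1-1/\rho)/\kappa}.$$
*In particular, the limiting error is not $O(\sigma^2)$ as $\sigma\to0$ if $\kappa>\delta(1-1/\rho)$.*

**Remark (Value of the side information).** Under these assumptions, the threshold is the same for all $\epsilon\in(0,1]$, and the same for efficient and unrestricted decoders. For the values $\kappa=0.1$ and $\delta=0.8$ used in [1], it is $\rho=8/7$.

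**Remark (Support recovery).** Let $t\to\infty$ with $n$. Theorem 1 and Markov's inequality give, w.h.p.,
$$\Phi_{\xi,\rm off}\ge1-\frac{K\sigma^2}{(1-\kappa)\xi^2}-o(1),\qquad \Phi_{\xi,\rm on}\ge p(|x|\ge2\xi)-\frac{K\sigma^2}{\kappa\xi^2}-o(1).$$

## 4. The Decoder

Multiply $Y$, and hence $Z$ and $\sigma$, by $\sqrt{L/\kappa}$. Then $Y=H\tilde X+Z$ with $\tilde X=\sqrt{L/\kappa}\,G\circ X_0$, and level $\ell$ has gain $d_\ell=\sqrt{L/\kappa}\,b^{\ell-1}$. Let $M$ denote both the set of positions of level 1 and its indicator matrix. The matrix $V=M\circ\tilde X$ has iid symmetric entries of variance one.

The small parameters $\theta_1,\theta,\tau,\sigma_0$ are fixed in Section 5.6, and $\zeta=L^{-1/3}$. If $\sigma>\sigma_0$, the decoder returns zero.

### 4.1 Initialization

Split the columns into halves $\mathcal J$ and $\mathcal J'$, and let $\mathcal J_i=\{j\in\mathcal J:\ell_{ij}=1\}$. Let $\hat v^i$ be a leading eigenvector of $Y_{\mathcal J_i}^\top Y_{\mathcal J_i}$, scaled to norm $\sqrt{T/2}$ and extended by zeros to $\mathcal J$. Let $\hat V$ minimize $\max_i\|\hat V^i-\hat v^i\|$ subject to $\|\hat V\|_{\rm op}\le3\sqrt T$. Set
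$$F=\frac2{\delta T}Y_{\mathcal J}\hat V^\top,\qquad U_{\mathcal J'}=M_{\mathcal J'}\circ(F^\top Y_{\mathcal J'}).$$
Define $U_{\mathcal J}$ in the same way with the halves exchanged. Flip each row of $U_{\mathcal J}$ that has negative inner product with the corresponding row of $\hat V$. Finally, set $B=YU^+$.

### 4.2 A LASSO step

The routine $\mathrm{Step}_\theta(\Phi,y,x,e)$ acts on a row, a column or the whole block, viewed as a vector with $N$ coordinates. Its inputs are a linear map $\Phi$, data $y$, an estimate $x$ and an error bound $e$.

Let $\ell$ be the largest level with $d_\ell\sqrt N\ge\theta e$, or zero if there is none. Let $I$ contain all coordinates of level $\ell$, and those of each level $k<\ell$ at which $|x|>\tau d_k$. The routine returns a solution of
$$\min_{x'}\ \|x'_{I^c}\|_1\quad\text{subject to}\quad\|y-\Phi x'\|\le10\theta e,\quad\|x'-x\|\le2e, \tag{2}$$
and returns $x$ if (2) is infeasible.

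The routine $\mathrm{Dec}(\Phi,y,e_{\min})$ starts from $x=0$ and $e=n^2$. It repeats $x\leftarrow\mathrm{Step}_{\theta_1}(\Phi,y,x,e)$ and $e\leftarrow e/2$ until $e\le e_{\min}$.

### 4.3 Main loop

Start from $X=U$ and $e=n$. For at most $t$ rounds, and while $\theta e\ge4\sigma\sqrt{mT}$, do the following.

1. With $\Phi_X(E)=(BEQ_X,s_U(E))$, set $X'=\mathrm{Step}_\theta(\Phi_X,(YQ_X,s_U(U)),X,e)$.
2. Form $X''$ with rows $\mathrm{Dec}(\Psi_U^i,\Psi_U^i(X'^i),\theta e/T)$.
3. Form $X'''$ with columns $\mathrm{Dec}(B,BX''_j,\theta e/T)$.
4. Let $X$ be the Frobenius projection of $X'''$ onto $\{X:\|X-U\|_{\rm op}\le\zeta\sqrt n\}$, and halve $e$.

Step 1 is a LASSO with the imperfect matrix $B$. Since $XQ_X=0$, the error in $B$ multiplies only the current estimation error. Steps 2 and 3 repair the few rows and columns on which step 1 can fail.

The output $\check X$ is $X$ divided entrywise by $\sqrt{L/\kappa}\,G$. Let $\hat H=YX^+$. Let $|\mu_i|$ be $\|\hat H_i\|\sqrt{n/m}$ clipped to $[\frac12,2]$, and give $\mu_i$ the sign of $\langle B_i,A_i\rangle$. Then $\hat X=\mathrm{diag}(\mu)\check X$.

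A round solves $O(n(t+\log n))$ convex programs. We analyze exact solutions. Each program is strictly feasible whenever the proof uses its optimality, and solving it to relative accuracy $n^{-10}$ only changes constants.

## 5. Proofs

### 5.1 A restricted isometry theorem

We begin with the key ingredient. The constants $C$ in this subsection are absolute.

**Theorem 3.** *For every $\chi>0$ there are $\eta,c_0>0$ such that the following holds for large $d$. Let $m\le d$, let $H\in\mathbb R^{m\times d}$ have iid $\mathcal N(0,1/d)$ entries, and fix $Q\in\mathbb R^{d\times d}$ with $\|Q\|_{\rm op}\le1$. With probability at least $1-e^{-c_0d}$,*
$$\Big|\|HEQ\|^2-\frac md\|EQ\|^2\Big|\le\chi\|E\|^2$$
*for all $E\in\mathbb R^{d\times d}$ with at most $\eta d$ non-zero entries in each row and column.*

We use two known facts.

**(F1)** *Sudakov's inequality and its dual* [17, §3.3]. A set of Gaussian width $w$ has a Euclidean $u$-net of log-size at most $Cw^2/u^2$. A Frobenius ball of radius $u$ in $\mathbb R^{a\times a}$ has an operator-norm $t$-net of log-size at most $Cau^2/t^2$.

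**(F2)** *Talagrand's ellipsoid theorem* [18, §4.1]. Let $\mathcal B$ be the unit ball of a norm $\nu$ with $\nu(\frac{x+y}2)\le1-\nu(x-y)^2/16$ on $\mathcal B$. Suppose that, in a second norm, $\mathcal B$ has $t$-nets of log-size at most $a/t^2$ for all $t>0$. Then there are sets $\mathcal T_k$ of size at most $2^{2^k}$ such that, in the second norm,
$$\sum_{k\ge0}2^k\,\mathrm{dist}(x,\mathcal T_k)^2\le Ca\quad\text{for all }x\in\mathcal B.$$

*Proof of Theorem 3.* Let $\mathcal B$ be the unit ball of
$$\nu(E)^2=\|E\|^2+(\eta d)^{-1/3}\Big(\sum_j\|E_j\|_{3/2}^2+\sum_i\|E^i\|_{3/2}^2\Big).$$
The matrices in the theorem have $\nu(E)^2\le3\|E\|^2$. In $\ell_{3/2}$ and in $\ell_2$ one has $\|\frac{x+y}2\|^2+\frac18\|x-y\|^2\le\frac12(\|x\|^2+\|y\|^2)$ [19]. Summing shows that $\nu$ satisfies the hypothesis of (F2).

Put $s=\lceil\eta^{1/3}d\rceil$ and $h=\frac sd\log\frac{9d}s$. For $E\in\mathcal B$, Hölder's inequality shows that the numbers $w_j^2=\|E_j\|^2+\|E_j\|_1^2/s$ sum to at most one. The same holds for the rows.

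*Covering $\mathcal B$ in operator norm.* Let $D=h^{-1/4}$. Since $\mathcal B$ has radius at most one, we may assume $t<1$.

Suppose first that $t^2d\le D^2$. For a standard Gaussian vector $g$, the supremum of $\langle g,x\rangle$ over $\|x\|\le1$ and $\|x\|_1\le\sqrt s$ has second moment at most $Chd$. So $\mathcal B$ has squared width at most $Chd^2$. Cover $\mathcal B$ by Frobenius balls of radius $D^{-1/2}$, and then cover each of these in operator norm. By (F1), this gives a $t$-net of log-size at most $C(D^3h+1/D)d/t^2$.

Suppose now that $t^2d>D^2$, and let $r=\lceil D/t^2\rceil\le2d/D$. We use Maurey's sampling argument. Pick column $j$ with probability $w_j^2$ and set $x=E_j/w_j$. With the remaining probability set $x=0$. Let $u$ be $s^{-1/2}$ times a sum of $s$ independent vectors. Each is the $i$th basis vector times $\mathrm{sign}(x_i)$ with probability $|x_i|/\sqrt s$, and is zero otherwise. Let $u'$ be an independent copy given $x$.

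Then $\mathbb E\,uu'^\top=EE^\top$ and $\mathbb E\|uu'^\top\|^2\le4$. Also, $u$ ranges over a fixed set of at most $\binom{2d+s}s\le e^{hd}$ vectors. Some average of $r$ samples of $uu'^\top$ is within $2/\sqrt r$ of $EE^\top$. If $\Pi$ projects onto the span of the $r$ sampled vectors $u$, then
$$\|(I-\Pi)EE^\top(I-\Pi)\|^2\le4/r\le4t^2/D.$$
Splitting the singular values at $t$ writes $(I-\Pi)E$ as a matrix of operator norm at most $t$ plus one of Frobenius norm at most $2/\sqrt D$. The rows give a projection $\Pi'$ with the same property.

Thus $E$ is within $2t$, in operator norm, of $\Pi E\Pi'$ plus a matrix of Frobenius norm at most $4/\sqrt D$. There are at most $e^{2rhd}$ pairs $(\Pi,\Pi')$. Applying (F1) to the two terms, with $a=r$ and $a=d$, gives a $4t$-net of log-size at most $C(Dh+1/D)d/t^2$.

Hence (F2) applies with $a=\alpha d$, where $\alpha=Ch^{1/4}$ tends to zero with $\eta$.

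*Splitting the spectrum.* For $j\ge1$ let $g_j(x)=\min\{(x^2-4^{-j})_+,3\cdot4^{-j}\}$ and $\psi_j(F)=g_j((FF^\top)^{1/2})$. Take $E\in\mathcal B$ and $F=EQ$. Let $r_j$ count the singular values of $F$ above $2^{-j-1}$. Then
$$FF^\top=\sum_j\psi_j(F),\qquad\sum_j4^{-j}r_j\le C.$$
Let $\vartheta=\alpha^{1/4}\le\frac12$. If $\|F-F'\|_{\rm op}\le\vartheta2^{-j}$, then in the nuclear norm
$$\|\psi_j(F)-\psi_j(F')\|_*\le16\vartheta4^{-j}r_j,\qquad\mathrm{tr}\,\psi_j(F')\le3\cdot4^{-j}r_j. \tag{3}$$
To see this, let $\bar F,\bar F'$ be the symmetric dilations, with eigenpairs $(\lambda_a,u_a)$ and $(\lambda'_c,u'_c)$. Each has at most $2r_j$ eigenvalues at which $g_j\ne0$. Since $g_j$ is $4\cdot2^{-j}$-Lipschitz,
$$|\langle u_a,(g_j(\bar F)-g_j(\bar F'))u'_c\rangle|\le4\cdot2^{-j}|\langle u_a,(\bar F-\bar F')u'_c\rangle|.$$
The left side vanishes when $g_j(\lambda_a)=g_j(\lambda'_c)=0$. So $g_j(\bar F)-g_j(\bar F')$ has Frobenius norm at most $8\vartheta4^{-j}\sqrt{r_j}$ and rank at most $4r_j$. Its upper left block is $\psi_j(F)-\psi_j(F')$, and (3) follows.

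*The union bound.* Let $W=H^\top H-\frac mdI$. For fixed $\Sigma\succeq0$, Bernstein's inequality and $\|\Sigma\|^2\le\|\Sigma\|_{\rm op}\mathrm{tr}\,\Sigma$ give
$$|\langle W,\Sigma\rangle|\le\vartheta\,\mathrm{tr}\,\Sigma+C\|\Sigma\|_{\rm op}\,x/(\vartheta d)$$
with probability at least $1-2e^{-x}$. Let $k_0$ be the least integer with $2^{k_0}\ge\alpha d$. Apply this bound with $x=2^{k+1}+j$ to every $\psi_j(E'Q)$ with $j\ge1$, $k\ge k_0$ and $E'\in\mathcal T_k$. All these bounds hold, together with $\|W\|_{\rm op}\le C$, with probability at least $1-e^{-c_0d}$.

For $E\in\mathcal B$, let $k_j$ be the least $k\ge k_0$ with $\mathrm{dist}(E,\mathcal T_k)\le\vartheta2^{-j}$. If $k_j>k_0$, then $\vartheta2^{-j}<\mathrm{dist}(E,\mathcal T_{k_j-1})$. Summing geometric series and using (F2) gives $\sum_j4^{-j}2^{k_j}\le C\alpha d/\vartheta^2$. With (3), this yields
$$|\langle W,FF^\top\rangle|\le C\vartheta+C\alpha/\vartheta^3+C/(\vartheta d)\le C\alpha^{1/4}$$
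for large $d$. Taking $\eta$ small completes the proof. ∎

### 5.2 Single rows and columns

Write $Q=Q_V$ and $q=1-1/\rho$. Fix $\kappa<\kappa_1<\kappa_2<\delta q$, and assume $\kappa+2/L\le\kappa_1$. Let $S_\ell$ be the set of positions that have $X_{0,ij}\ne0$ or level in $\{1,\ell\}$. Enlarge it to $S_\ell^+$ by adding positions independently, so that each position lies in $S_\ell^+$ with probability $\kappa_2$. Neither these sets nor $V$ depend on $b$.

We use the following form of [20, Corollary V.2.1].

**(F3)** Consider an $a\times a'$ matrix with iid symmetric sub-Gaussian entries of variance one, where $a$, $a'$ and $a'-a>0$ are of order $n$. For fixed $x>0$, its singular values lie within $\sqrt a+x\sqrt n$ of $\sqrt{a'}$, except with probability exponentially small in $n$.

For submatrices of $V$, only the exponential rate depends on $L$.

**Lemma 1.** *There is $\eta>0$, depending on $L$, such that w.h.p. the following hold for all $\ell,i,j$ and all sets $\mathcal O$ containing at most a fraction $\eta$ of the coordinates.*

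*(a) $\|x\|\le C\|Hx\|$ if $x$ is supported on the union of $\mathcal O$ and column $j$ of $S_\ell^+$.*

*(b) $\|x\|\le C\|\Psi_V^i(x)\|$ if $x$ is supported on the union of $\mathcal O$ and row $i$ of $S_\ell^+$.*

*(c) $\|x\|\le C\|xQ\|$ if $x\in\mathbb R^T$ is supported on $\mathcal O$.*

*Proof.* For small $\eta$, (F3) survives a union bound over $\ell,i,j,\mathcal O$. This gives (a), since $\kappa_2<\delta$.

For (b), let $I$ be the stated support and write $x=xQ+aV$. Row $i$ of $V$ vanishes off $I$, so $a_{-i}V_{-i,I^c}=-(xQ)_{I^c}$. The other rows of $V$ are independent of $I$, and $(1-\kappa_2)\rho>1$. Hence (F3) gives $\sqrt n\|a_{-i}\|\le C\|xQ\|$. Thus $x$ is within $C\|xQ\|$ of a multiple of $V^i$, which proves (b). The same argument with all rows of $V$ proves (c). ∎

### 5.3 Where the counting bound enters

**Lemma 2.** *On matrices supported on $S_\ell^+$, the map $E\mapsto HEQ$ has, w.h.p., only $o(n^2)$ singular values below $c$.*

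*Proof.* Let $D_i$ be the diagonal indicator of row $i$ of $S_\ell^+$. Let $\mathcal V_i$ be the range of $QD_i$, and let $P_i$ project onto it. By Lemma 1(b), $E\mapsto EQ$ is bounded below on the subspace $s_V(E)=0$, which has codimension $n$. It is therefore enough to prove the claim for
$$\mathcal S:\bigoplus_i\mathcal V_i\to\mathbb R^{m\times T},\qquad\mathcal S(f_1,\dots,f_n)=\sum_iH_if_i^\top.$$

We first show that, with $\beta=\kappa_2/q<\delta$,
$$\frac1T\,\mathbb E\Big\|\frac1n\sum_iP_i-\beta Q\Big\|^2\to0. \tag{4}$$
By Lemma 1(b), w.h.p. $P_i$ is a fixed continuous function of $QD_iQ$, and $\mathrm{tr}P_i/T\to\kappa_2$. Deleting two rows of $V$ changes $Q$ by rank two and makes it independent of $(D_1,D_2)$. Sample covariance matrices are asymptotically free from independent diagonal matrices [21, §5.4]. Hence $Q$ is asymptotically free from $(D_1,D_2)$.

In the limit, two alternating centred words are orthogonal unless their patterns match, in which case their inner product is the product of those of their letters. Since $D_1-\kappa_2$ and $D_2-\kappa_2$ are orthogonal, only the components of $P_1,P_2$ in the span of $I$ and $Q$ contribute to their inner product. Both components equal $\beta Q$. So $\mathrm{tr}(P_1P_2)/T\to\beta^2q$, and (4) follows by exchangeability.

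Fix $\beta'\in(\beta,\delta)$. By (4), $\frac1n\sum_iP_i$ has $o(n)$ eigenvalues above $\beta'$. Intersect each $\mathcal V_i$ with the orthogonal complement of their eigenvectors. This removes $o(n^2)$ dimensions and ensures $\frac1n\sum_iP_i\preceq\beta'I$. Condition on these subspaces, which are independent of $H$. We have
$$\mathrm{tr}(\mathcal S^*\mathcal S)^k=\sum H_{a_1i_1}H_{a_1i_2}\cdots H_{a_ki_k}H_{a_ki_1}\,\mathrm{tr}(P_{i_1}\cdots P_{i_k}).$$
Take expectations by Wick's formula. A crossing pairing leaves at most $k$ free indices, and each trace is at most $T$ in modulus. Such pairings contribute $O_k(n)$.

The non-crossing pairings give the moments of the operator $\mathcal S_0$ in which $H_{ai}$ is replaced by $(l_{ai}+l_{ai}^*)/\sqrt n$. Here the $l_{ai}$ are the creation operators of the full Fock space, which are isometries with orthogonal ranges. As in [22], split $\mathcal S_0=\mathcal S_1+\mathcal S_2$ into creation and annihilation parts. Then
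$$\mathcal S_1^*\mathcal S_1=\frac mnI,\qquad\mathcal S_2\mathcal S_2^*=I\otimes\frac1n\sum_iP_i\preceq\beta'I.$$
So the spectrum of $\mathcal S_0^*\mathcal S_0$ lies in $[2c,4]$. The polynomial $((4-x)/(4-c))^{2k}$ is non-negative and is at least one on $[0,c]$. The expected number of eigenvalues of $\mathcal S^*\mathcal S$ below $c$ is therefore at most
$$nT\Big(\frac{4-2c}{4-c}\Big)^{2k}+O_k(n).$$
Let $n\to\infty$ and then $k\to\infty$. ∎

### 5.4 Structure of the remaining directions

**Proposition 1.** *Let $\theta$ be small and $L$ large, and let $\eta_1$ be small in terms of both. There is $\eta_0>0$ such that w.h.p. the following holds. Let $E$ be supported on $S_\ell\cup\mathcal O$, for any $\ell$ and any $\mathcal O$ with $|\mathcal O|\le\eta_0nT$. Put*
$$\omega=\|HEQ\|+\|s_V(E)\|+\theta\|E\|.$$
*Then some $E_c$ with at most $\eta_1T$ non-zero columns satisfies $\|E_c\|\le C\|E\|$ and*
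$$\|(E-E_c)Q\|+\|s_V(E-E_c)\|+\|HE_c\|\le C\omega. \tag{5}$$

*Proof.* *First, $E$ is nearly sparse.* Let $N=nT$ and condition on $H,M,V,S_\ell^+$. The positions of $S_\ell^+\setminus M$ then lie outside $S_\ell$ independently, each with probability at least $\kappa_2-\kappa_1$.

Consider $E\mapsto HEQ$ on matrices supported on $S_\ell^+\cup\mathcal O$. Let $\mathcal N_{\mathcal O}$ be the span of its right singular vectors with singular value below $c$. By Lemma 2 and interlacing, $\dim\mathcal N_{\mathcal O}\le2\eta_0N$ for all $\mathcal O$.

For a fixed unit $F\in\mathcal N_{\mathcal O}$, let $\mathcal G$ be the set where $F_{ij}^2>1/(\eta_1^2N)$. Then $|\mathcal G|\le\eta_1^2N$. Hoeffding's inequality gives
$$(\kappa_2-\kappa_1)\|F_{(M\cup\mathcal O\cup\mathcal G)^c}\|^2\le\|F_{(S_\ell\cup\mathcal O)^c}\|^2+\theta^2,$$
except with probability $\exp(-2\theta^4\eta_1^2N)$. Take $\eta_0\le\eta_1^2$ so small that this holds simultaneously for all $\mathcal O$ and all $F$ in $\theta$-nets of the unit spheres. Each net has at most $(3/\theta)^{2\eta_0N}$ points.

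The matrix $E$ is within $C\|HEQ\|$ of $\mathcal N_{\mathcal O}$, hence within $C\omega$ of a multiple of a net point. It vanishes off $S_\ell\cup\mathcal O$. So there is a set $\mathcal O'$ of size at most $2\eta_1^2N$ with $\|E_{(M\cup\mathcal O')^c}\|\le C\omega$.

*Second, $E$ is concentrated on few rows and columns.* Let $R$ be the set of rows, and $J$ the set of columns, in which $\mathcal O'$ has density above $2\eta_1$. Then $|R|\le\eta_1n$ and $|J|\le\eta_1T$. Write
$$E=E_0+E_R+E_J+O(\omega).$$
Here $E_R$ is the part of $E$ in the rows $R$, and $E_J$ is the remaining part in the columns $J$. The matrix $E_0$ is the restriction of the rest to $M\cup\mathcal O'$. For $\eta_1\le1/L$, its rows and columns have density at most $4/L$.

Let $P$ project onto the orthogonal complement of the columns $H_i$, $i\in R$. Let $Q'$ project onto $\{x\in\ker V:x_J=0\}$. Then $PHE_R=0$, $E_JQ'=0$ and $QQ'=Q'$, so $\|PHE_0Q'\|\le C\omega$.

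For fixed $R$ and $J$, the matrix $PH_{R^c}$ is, up to an isometry, Gaussian with $m-|R|$ rows and independent of $Q'$. Apply Theorem 3 with $d=T$, after padding and rescaling. For small $\eta_1$, a union bound over $R$ and $J$ gives
$$\|E_0Q'\|^2\le C\omega^2+C\chi\|E_0\|^2, \tag{6}$$
where $\chi$ is as small as we wish once $L$ is large.

W.h.p. $\sum_jV_{ij}^4\le C_LT$ for all $i$. By Cauchy–Schwarz, for small $\eta_1$,
$$\|V^i_J\|\le\theta\|V^i\|\quad\text{for all }i. \tag{7}$$
Let $x=E_0^i$. There is $u$ supported on $J$ with $\|xQ'\|=\|(x+u)Q\|$. Apply Lemma 1(b) to $x+u$. Since $x$ and $u$ have disjoint supports and $\theta$ is small, (7) lets us absorb the inner product with $u$. Summing over the rows gives
$$\|E_0\|\le C\|E_0Q'\|+C\|s_V(E_0)\|.$$
Also $\|s_V(E_0)\|\le C\omega$ by (7). Together with (6), this proves $\|E_0\|\le C\omega$.

*Third, we separate the two parts.* We now have $\|H(E_R+E_J)Q\|\le C\omega$. Multiplying by $Q'$ and using Lemma 1(a) gives $\|E_RQ'\|\le C\omega$. Each row of $E_R(I-Q')$ is the sum of a vector in the row space of $V$ and a vector supported on $J$. Add the latter vectors to $E_J$, and call the result $E_c$.

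Then $\|(E-E_c)Q\|\le C\omega$, and hence $\|HE_cQ\|\le C\omega$. The rows of $E_c$ and $HE_c$ are supported on $J$. So Lemma 1(c) gives $\|E_c\|\le C\|E\|$ and $\|HE_c\|\le C\omega$. Finally, (7) gives $\|s_V(E_c)\|\le C\theta\|E\|$. ∎

### 5.5 Analysis of the initialization

**Lemma 3.** *Let $L$ be large, and let $b,\sigma$ be small in terms of $L$. W.h.p. there is a diagonal sign matrix $\Lambda_0$ with $\|U-\Lambda_0V\|_{\rm op}\le C\sqrt{n/L}$.*

*Proof.* The standard sub-Gaussian norm bound gives
$$\|\tilde X-V\|_{\rm op}+\|Z\|_{\rm op}\le C_L(b+\sigma)\sqrt n\le\sqrt{n/L}. \tag{8}$$
Fix $i$. Let $v$ be row $i$ of $V_{\mathcal J_i}$, and let $\Xi=H_{-i}V_{-i,\mathcal J_i}$. Uniformly in $i$, we have $|\mathcal J_i|\sim T/(2L)$ and $\|v\|^2\sim T/2$. Apply (F3) to $V_{-i,\mathcal J_i}$, and then to $H_{-i}$ on its range. Since $H_i$ is independent of $\Xi$, we obtain w.h.p. for all $i$
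$$\|\Xi^\top\Xi-\delta nI\|_{\rm op}\le Cn/\sqrt L,\qquad\|\Xi^\top H_i\|\le C\sqrt{n/L}.$$
By (8), $Y_{\mathcal J_i}=H_iv+\Xi+O(\sqrt{n/L})$ in operator norm. Therefore
$$Y_{\mathcal J_i}^\top Y_{\mathcal J_i}=\delta v^\top v+\delta nI+O(n/\sqrt L),\qquad H_i^\top Y_{\mathcal J_i}v^\top=\delta T/2+O(n/\sqrt L).$$
By the Davis–Kahan theorem, $\hat v^i$ is within $C\sqrt{n/L}$ of $\Lambda_{0,ii}v$ for some sign $\Lambda_{0,ii}$. The same holds for $\hat V^i$, because $\Lambda_0V_{\mathcal J}$ is feasible. Thus $\Gamma=F^\top H$ satisfies
$$\|F\|_{\rm op}+\|\Gamma\|_{\rm op}\le C,\qquad\Gamma_{ii}=\Lambda_{0,ii}+O(L^{-1/2}).$$

Condition on $H$ and on the first half, and restrict all matrices to $\mathcal J'$. If $\Gamma_0$ is the off-diagonal part of $\Gamma$, then
$$U=\mathrm{diag}(\Gamma)V+M\circ(\Gamma_0V)+M\circ\big(\Gamma(\tilde X-V)+F^\top Z\big).$$
Given the levels, the last term has independent centred sub-Gaussian columns. Its operator norm is at most $C_L(b+\sigma)\sqrt n$.

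For the middle term we decouple. The matrix $\Gamma_0$ is four times the average of $D\Gamma(I-D)$ over all diagonal $0/1$ matrices $D$. For fixed $D$, the matrix $\Theta=D\Gamma(I-D)V$ is independent of $DM$. It has operator norm at most $C\sqrt n$ and entries at most $\log n$ in modulus, except with probability $n^{-10}$.

We now use [23, Corollary 3.12 and Remark 3.13]. Suppose a matrix with dimensions $O(n)$ has independent centred entries bounded by $a$, whose variances sum to at most $w^2$ in each row and column. Then its operator norm exceeds $Cw+x$ with probability at most $Cne^{-x^2/(Ca^2)}$. Applied to $M\circ\Theta-\Theta/L$, this gives $\|M\circ\Theta\|_{\rm op}\le C\sqrt{n/L}$, except with probability $2n^{-10}$.

By Markov's inequality, w.h.p. this fails for at most a fraction $1/n$ of the matrices $D$. For those, $\|M\circ\Theta\|_{\rm op}\le\|\Theta\|\le Cn$. Averaging proves the claim on $\mathcal J'$. By symmetry it holds on $\mathcal J$ with other signs, and the flips of Section 4.1 change these signs to $\Lambda_0$. ∎

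### 5.6 Proof of Theorem 1

If $\sigma>\sigma_0$, the zero output suffices for large $K$. Assume $\sigma\le\sigma_0$.

Replace $H,X_0$ by $H\Lambda_0,\Lambda_0X_0$. This preserves $Y$ and the conclusions of Lemma 1 and Proposition 1, so we may take $\Lambda_0=I$. Define
$$\Lambda_{ii}=\frac{\|U^i\|^2}{\langle\tilde X^i,U^i\rangle}=1+O(L^{-1/2}),\qquad X_*=\Lambda\tilde X,\qquad H_*=H\Lambda^{-1}.$$
Then $Y=H_*X_*+Z$ and $s_U(X_*)=s_U(U)$. Note that $B-H=(H(\tilde X-U)+Z)U^+$. For large $L$, Lemma 3, (F3) and (8) give
$$\|X_*-U\|_{\rm op}\le\zeta\sqrt n,\qquad\|B-H\|_{\rm op}+\|B-H_*\|_{\rm op}\le C\zeta. \tag{9}$$
Moreover, $s_U$ is within $C\zeta$ of $s_V$ as an operator, and $Q_X$ is within $C\zeta$ of $Q$ whenever $\|X-U\|_{\rm op}\le\zeta\sqrt n$. In particular, Lemma 1(a) and (b) hold for $B$ and $\Psi_U^i$.

**Lemma 4.** *Let $\theta\le\frac14$ and $\eta'\le\theta^4/9$. Let $\tau$ be small in terms of $\eta'$, and let $b\le\tau\theta\sqrt{\eta'}$. W.h.p. the following holds for all inputs. Let $x_*$ agree with $X_*$, or with one of its rows or columns, outside $\eta'N$ coordinates. Suppose*
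$$\|\Phi\|_{\rm op}\le4,\qquad\|x-x_*\|\le e,\qquad\|y-\Phi x_*\|\le\theta e.$$
*Then $u=\mathrm{Step}_\theta(\Phi,y,x,e)-x_*$ has $\|u\|\le3e$ and $\|\Phi u\|\le11\theta e$. It is within $6\theta e$ of a vector supported on $S_\ell$ and at most $5\sqrt{\eta'}N$ other coordinates.*

*Proof.* W.h.p. every row and column of $X_0$ has mean square at most one, and has at most a fraction $\eta'$ of entries with $0<|X_{0,ij}|\le4\tau$.

Obtain $\bar x$ from $x_*$ by deleting the non-exceptional coordinates of level greater than $\ell$. Then $\|\bar x-x_*\|\le2\theta e$, so $\bar x$ is feasible in (2). The first two bounds follow from the constraints.

For $k<\ell$ we have $d_k\ge\theta e/(b\sqrt N)$. Hence at most $\eta'N$ coordinates of these levels have $|x-x_*|>\tau d_k$. The set
$$\mathcal O_1=(\mathrm{supp}\,\bar x\setminus I)\cup(I\setminus S_\ell)$$
therefore has at most $3\eta'N$ elements. Let $x'$ solve (2) and put $w=x'-\bar x$. Optimality gives
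$$\|w_{(I\cup\mathcal O_1)^c}\|_1\le\|w_{\mathcal O_1}\|_1\le\sqrt{3\eta'N}\,\|w\|.$$
Remove the $\lceil\sqrt{\eta'}N\rceil$ largest entries of $w_{(I\cup\mathcal O_1)^c}$. What remains has norm at most $\sqrt3\,\eta'^{1/4}\|w\|\le4\theta e$. ∎

We choose the parameters in the following order.

1. Take $\theta_1$, and then $\theta$, small in terms of the constants $C$ below. These constants do not depend on $L$.
2. Take $L$ large, with $C\zeta\le\theta/2$, and take $\eta$ from Lemma 1.
3. Take $\eta_1\le\min\{\eta^2/25,\theta_1^4/9\}$ and $\eta_0$ as in Proposition 1.
4. Take $\tau$, and then $b$ and $\sigma_0$, small enough for Lemma 3 and for two uses of Lemma 4. These have parameters $(\theta_1,\eta_1)$ and $(\theta,\min\{\eta_0^2/25,\theta^4/9\})$.

*The row and column decoders.* Let $\Phi$ be $\Psi_U^i$ or $B$. Let $x_*$ agree with the corresponding row or column of $X_*$ outside a fraction $\eta_1$ of the coordinates, with $\|x_*\|\le n^2$. We claim that, for every $y$,
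$$\|\mathrm{Dec}(\Phi,y,e_{\min})-x_*\|\le\frac5{\theta_1}\|y-\Phi x_*\|+e_{\min}. \tag{10}$$
While $\theta_1e\ge\|y-\Phi x_*\|$, Lemmas 4 and 1 show that a step turns an error of at most $e$ into one of at most $C\theta_1e\le e/2$. At the first $e$ for which this condition fails, the error is at most $e$. All later steps together move the estimate by at most $4e$. This proves (10).

*One round halves the error.* Suppose $\|X-X_*\|\le e$, which holds initially by (9). Since $XQ_X=0$,
$$(Y-BX_*)Q_X=(H_*-B)(X_*-X)Q_X+ZQ_X.$$
W.h.p. $\|Z\|\le2\sigma\sqrt{mT}$, so the right side has norm at most $\theta e$ while the loop runs. Lemma 4 therefore applies to step 1.

Put $E=X'-X_*$. Apply Proposition 1 to the approximation of $E$ supplied by Lemma 4, for which $\omega\le C\theta e$. Replacing $H,Q,s_V$ by $B,Q_U,s_U$ costs at most $C\zeta e$. We obtain $E_c$, supported on at most $\eta_1T$ columns, with $\|E_c\|\le Ce$ and
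$$\Big(\sum_i\|\Psi_U^i(E^i-E_c^i)\|^2\Big)^{1/2}+\|BE_c\|\le C\theta e.$$
Apply (10) in step 2 with targets $X_*^i+E_c^i$. This gives $\|X''-X_*-E_c\|\le C\theta e$, and hence $\|B(X''-X_*)\|\le C\theta e$. Apply (10) in step 3 with the columns of $X_*$ as targets. This gives
$$\|X'''-X_*\|\le C\theta e\le e/2.$$
Step 4 projects onto a convex set containing $X_*$, so it does not increase the error.

At termination, $\|X-X_*\|\le e\le(2^{-t}+C\sigma)n$. Dividing by the gains, whose magnitudes are at least $d_L$, proves (a).

*Scales and signs.* We have $\hat H-H_*=(H_*(X_*-X)+Z)X^+$, so $\|\hat H-H_*\|\le C(2^{-t}+\sigma)\sqrt n$. Also $\|H_i\|\sqrt{n/m}=1+O(\sqrt{\log n/n})$ for all $i$. Hence
$$\sum_i\big(|\mu_i|-|\Lambda_{ii}|^{-1}\big)^2\le C(4^{-t}+\sigma^2)n+C\log n.$$
The rows of $X_0$ have norm at most $\sqrt T$, so this and (a) give the bound on $\mathrm{MSE}_\pm$.

Finally, return to the original signs. Since $B$ is independent of $\Omega$, w.h.p.
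$$\langle B_i,A_i\rangle=\gamma\Lambda_{0,ii}(\delta+O(\zeta))+O(\sqrt{\log n/n})\quad\text{for all }i.$$
If $\epsilon<1$, every sign is therefore correct. This proves (b). ∎

### 5.7 Proof of Theorem 2

We follow the rate–distortion argument of [5]. Condition on $G$ and write $X=G\circ X_0$, in the original normalization. Given $A$ and $X_0$, the rows of $Y$ are independent Gaussian vectors with covariance $\sigma^2I+\epsilon^2X^\top X/n$. Each entry of $Y$ has second moment at most two. Hence
$$I(X_0;Y,A)\le m(T-n)\log\frac1\sigma+mT-\frac m2\,\mathbb E\log\det\Big(\sigma^2I+\frac{\epsilon^2}nXX^\top\Big).$$
By Gram–Schmidt, the determinant is at least $\prod_i(\sigma^2+\epsilon^2\Delta_i^2/n)$, where $\Delta_i$ is the distance of $X^i$ from the span of the earlier rows. Given those rows, $\Delta_i^2$ has mean at least $g^2\kappa(1-\kappa)(T-n)$ and variance $O(n)$. Chebyshev's inequality gives
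$$I(X_0;Y,A)\le m(T-n)\log(1/\sigma)+C'n^2+o(n^2),$$
where $C'$ does not depend on $\sigma$.

Let $\hat X$ have its best row signs. Revealing these adds at most $n\log2$ to the information. If $D_{ij}$ is the mean squared error of one entry, conditioning on whether that entry is zero gives
$$I(X_{0,ij};\hat X_{ij})\ge\kappa\Big(h(p)-\frac12\log\frac{2\pi eD_{ij}}\kappa\Big),$$
where $h(p)$ is the differential entropy. Sum over the independent entries and apply Jensen's inequality. With $D=\mathbb E\,\mathrm{MSE}_\pm$, we obtain
$$\frac\kappa2\log\frac1D\le\delta\Big(1-\frac1\rho\Big)\log\frac1\sigma+C''+o(1),$$
where $C''$ does not depend on $\sigma$. This is the claim. ∎

## 6. Conclusion

With known gains of bounded range and amplitudes of finite entropy, the counting bound is the exact threshold for error $O(\sigma^2)$ under Gaussian matrix uncertainty. It is reached in polynomial time, and up to row signs this needs no estimate of the matrix.

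The range $b^{1-L}$ of the gains and the constant $K$ do not depend on $n$, but our proof makes them very large, so we report no simulations. We do not treat equality in (1). The result also does not address the hardness predicted in [3] for signals that cannot be attenuated.
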